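\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\lag}{\mathcal{L}}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\yba}{\bar y^*}
\newcommand{\SKKT}{S_{\rm KKT}}
\newcommand{\onabla}{\overline\nabla}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
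\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\title{Characterizations of the Aubin property of the KKT mapping by the Morse indices of the quadratic bundle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a KKT point of a composite optimization problem, each element of the quadratic bundle of the convex outer function determines a linearized KKT system and a quadratic form. We prove that, if these systems are nonsingular, the Morse indices of the forms fill an interval of integers. As a consequence, the hypothesis that all forms are positive semidefinite, used by Gfrerer and Outrata to characterize the Aubin property, can be replaced by the hypothesis that one form is positive semidefinite and none has index one. At an arbitrary KKT point, we show that the KKT mapping has the Aubin property and locally finite values if and only if the systems are nonsingular and all forms have the same index. These results hold for every proper lower semicontinuous convex outer function. If this function is twice epi-differentiable around the reference point, the same condition characterizes the Aubin property alone.
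\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{EqProblem}
\min\ \varphi(x):=f(x)+g(F(x)),
\end{equation}
in which $f:\R^n\to\R$ and $F:\R^n\to\R^m$ are of class $C^2$ and $g:\R^m\to\R\cup\{\infty\}$ is proper, lower semicontinuous (l.s.c.) and convex. Let $\lag(x,y^*):=f(x)+\ip{y^*,F(x)}$. Tilting the objective by $a^*$ and shifting the argument of $g$ by $b$ leads to the \emph{KKT mapping}
\[
\SKKT(a^*,b):=\{(x,y^*)\mid \nabla_x\lag(x,y^*)=a^*,\ y^*\in\partial g(F(x)+b)\}.
\]
We fix $(\xb,\yba)\in\SKKT(0,0)$ and ask when $\SKKT$ has the Aubin property around this reference point.

For polyhedral constraints there is a classical answer. By Dontchev and Rockafellar \cite{DR96}, the Aubin property is then equivalent to strong regularity, that is, to the existence of a single-valued Lipschitzian localization. Strong regularity means that finitely many determinants have a common nonzero sign, see Kojima \cite{Ko80} and Robinson \cite{Ro92}. The first equivalence was extended to $C^2$-cone reducible sets by Ma and Sun \cite{MS25}, who also showed that it fails for general convex sets. For definable prox-regular functions, Ouyang and Milzarek \cite{OM26} determined when the Aubin property implies strong regularity, and they proved the definable case of a conjecture on local minimizers from \cite{DMN14}.

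For general $g$, Gfrerer and Outrata \cite{GO26} proposed to test the Aubin property by the SC derivative of $\partial g$ or, equivalently, by Rockafellar's quadratic bundle $\Q$ of $g$. Each $q\in\Q$ gives a linearized KKT system and a quadratic form
\begin{equation}\label{EqForm}
\omega_q(u):=\ip{u,\nabla^2_{xx}\lag(\xb,\yba)u}+2q(\nabla F(\xb)u)
\quad\text{on}\quad U_q:=\{u\mid\nabla F(\xb)u\in\dom q\}.
\end{equation}
Nonsingularity of all linearized systems, called SCD regularity, is necessary for the Aubin property. In \cite{GO26} it is shown to be sufficient in two situations. In the first, $\Q$ is a singleton. In the second, which is the subject of the main result \cite[Theorem 4.8]{GO26}, every form $\omega_q$ is positive semidefinite. In that case the Aubin property also yields strong variational sufficiency and full primal-dual stability.

Our aim is to weaken the semidefiniteness hypothesis and to treat the KKT points where it fails. Let $\I$ be the set of Morse indices of the forms $\omega_q$, so that the hypothesis reads $\I=\{0\}$. We prove the following.
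\begin{enumerate}
\item Under SCD regularity, $\I$ is an interval of integers (Theorem \ref{ThInterval}).
\item $\SKKT$ has the Aubin property and a finite-valued localization if and only if SCD regularity holds and $\I$ is a singleton. If $g$ is twice epi-differentiable around the reference point, this condition is equivalent to the Aubin property alone (Theorem \ref{ThAubin}). No optimality of $\xb$ is assumed.
\item The statements of \cite[Theorem 4.8]{GO26} hold if and only if SCD regularity holds, $0\in\I$ and $1\notin\I$. At a local minimizer, the condition $0\in\I$ can be omitted. If $g$ is twice epi-differentiable around the reference point, the Aubin property and semidefiniteness of a single form suffice (Theorem \ref{ThStable}).
\end{enumerate}

The bundle $\Q$ is often disconnected, so the first statement is not a matter of continuity. We derive it from an intermediate value theorem for the Morse index of the Hessian of a $C^{1,1}$ function (Theorem \ref{ThGap}). The closest earlier result is due to Guerra and Tione \cite{GT25}. Confirming a conjecture of \v Sver\'ak \cite{Sv92}, they proved that this index is constant if the Hessian determinant is uniformly positive or uniformly negative. Their assumption excludes every second index and makes the gradient quasiregular. We exclude one index only and allow the determinant to change sign, so the theory of quasiregular mappings is not available. Instead we use a Morse-theoretic count of critical points and a polynomial identity.

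For the second statement we also use classical results on discrete open mappings, and we prove that a metrically regular, directionally differentiable Lipschitz mapping has a Jacobian of constant sign (Theorem \ref{ThSign}). For definable mappings, this sign property follows from a theorem of Dinh and Pham, see \cite[Theorem 2.3]{OM26}. A propagation of inertia is also used in the definable setting of \cite{OM26}.

Section 2 collects the definitions and the results that we quote. Section 3 contains the two theorems on Lipschitz mappings, and Section 4 applies them to $\SKKT$.

We write $\B$ for the closed Euclidean unit ball, and $\rge M$ and $M^\dag$ for the range and the Moore--Penrose inverse of a matrix $M$. Further, $\rge(M_1,M_2)$ is the set of all pairs $(M_1p,M_2p)$. The eigenvalues of a symmetric $N\times N$ matrix are $\lambda_1(M)\le\dots\le\lambda_N(M)$. The \emph{Morse index} $\ind$ of a quadratic form or symmetric matrix is the largest dimension of a subspace on which it is negative definite. Null sets and ``a.e.'' refer to Lebesgue measure. Homology groups $H_j$ have rational coefficients.

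\section{Preliminaries}
\subsection{Lipschitzian stability and Lipschitz mappings}
A set-valued mapping $S$ has the \emph{Aubin property} around $(\bar p,\bar s)\in\gph S$ if there are $\kappa\ge0$ and a neighborhood $\mathcal W$ of $\bar s$ such that
\[
S(p)\cap\mathcal W\subset S(p')+\kappa\norm{p-p'}\B\quad\text{for all $p,p'$ near $\bar p$.}
\]
This is equivalent to \emph{metric regularity} of $S^{-1}$ around $(\bar s,\bar p)$, see \cite[Theorem 9.43]{RW98}. We say that $S$ has a \emph{finite-valued localization} around $(\bar p,\bar s)$ if, for some neighborhood $\mathcal W$ of $\bar s$, the set $S(p)\cap\mathcal W$ is finite for all $p$ near $\bar p$.

Let $\Omega\subset\R^N$ be open and let $\Phi:\Omega\to\R^N$ be locally Lipschitz. The set $\D_\Phi$ of points where $\Phi$ is differentiable has full measure. The \emph{B-differential} $\onabla\Phi(x)$ is the compact set of limits of $\nabla\Phi(x_\nu)$ with $\D_\Phi\ni x_\nu\to x$. The mapping $\Phi$ is \emph{discrete} if its fibers consist of isolated points.

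We use the following standard facts on the area formula and the Brouwer degree, see \cite{FG95}. The images under $\Phi$ of null sets, and of the set $\{x\in\D_\Phi\mid\det\nabla\Phi(x)=0\}$, are null. If $E$ is measurable and $O$ is open, both with compact closure in $\Omega$, then
\begin{align}
\label{EqArea}\int_E\det\nabla\Phi(x)\,dx&=\int_{\R^N}\sum_{x\in E\cap\Phi^{-1}(v)}\sgn\det\nabla\Phi(x)\,dv,\\
\label{EqDegree}\deg(\Phi,O,v)&=\sum_{x\in O\cap\Phi^{-1}(v)}\sgn\det\nabla\Phi(x)\quad\text{for a.e. }v\notin\Phi(\partial O).
\end{align}
A point $x\in\D_\Phi$ with nonsingular Jacobian is isolated in its fiber, and $\deg(\Phi,O,\Phi(x))=\sgn\det\nabla\Phi(x)$ for small balls $O$ centered at $x$.

\begin{theorem}\label{ThClassical}
Let $N\ge2$, let $\Omega\subset\R^N$ be open and connected, and let $\Phi:\Omega\to\R^N$ be Lipschitz.
\begin{enumerate}
\item[(i)] {\rm(Reshetnyak, see \cite[Section I.4]{Ri93}; Martio and V\"ais\"al\"a \cite[Lemma 4.6]{MV88})} Let $\delta>0$. If $\det\nabla\Phi\ge\delta$ a.e., or $\det\nabla\Phi\le-\delta$ a.e., then $\Phi$ is discrete and metrically regular around each point of its graph.
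\item[(ii)] {\rm(Chernavskii and V\"ais\"al\"a, see \cite{Va66})} If $\Phi$ is discrete and open, then it is sense-preserving or sense-reversing. In particular, $\det\nabla\Phi$ does not take both signs on $\D_\Phi$.
\end{enumerate}
\end{theorem}

\subsection{SC derivatives and quadratic bundles}
The following assumption is in force whenever we discuss problem \eqref{EqProblem}.
\begin{assumption}\label{Ass}
The mappings $f$ and $F$ are of class $C^2$, the function $g$ is proper, l.s.c.\ and convex, and $(\xb,\yba)\in\SKKT(0,0)$. We put $\yb:=F(\xb)$, $A:=\nabla^2_{xx}\lag(\xb,\yba)$ and $J:=\nabla F(\xb)$. Local properties of $\SKKT$ are understood around $((0,0),(\xb,\yba))$.
\end{assumption}

The function $g$ is \emph{twice epi-differentiable} at $y$ for $y^*\in\partial g(y)$ if the functions
\[
v\mapsto 2t^{-2}\big(g(y+tv)-g(y)-t\ip{y^*,v}\big)
\]
have an epigraphical limit ${\rm d}^2g(y,y^*)$ as $t\downarrow0$. This holds if and only if the proximal mapping $\prox_g=(I+\partial g)^{-1}$ is directionally differentiable at $y+y^*$, see \cite[Theorem 13.40 and Exercise 13.45]{RW98}. We call $g$ twice epi-differentiable \emph{around} $(\yb,\yba)$ if it has this property at all points of $\gph\partial g$ near $(\yb,\yba)$. Examples are convex piecewise linear-quadratic functions, definable convex functions, and indicators of $C^2$-cone reducible convex sets; cf.\ \cite{RW98,OM26,MS25}.

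A convex \emph{generalized quadratic form} is a function that is a positive semidefinite quadratic form on a subspace and equals $\infty$ elsewhere. Consider sequences $(y_\nu,y^*_\nu)\to(\yb,\yba)$ in $\gph\partial g$ along which $g$ is twice epi-differentiable and ${\rm d}^2g(y_\nu,y_\nu^*)$ is such a form. The \emph{quadratic bundle} $\Q:={\rm quad}\,g(\yb,\yba)$ of \cite{Ro23} consists of the generalized quadratic forms that are epigraphical limits of $\frac12{\rm d}^2g(y_\nu,y_\nu^*)$. The \emph{SC derivative} $\mathcal S(\partial g)(\yb,\yba)$ of \cite{GO22} consists of the limits of those tangent cones to $\gph\partial g$, at points tending to $(\yb,\yba)$, that are $m$-dimensional subspaces. By \cite{GO22}, see also \cite[Section 2.3]{GO26},
\[
\mathcal S(\partial g)(\yb,\yba)=\{\gph\partial q\mid q\in\Q\}=\{\rge(B,I-B)\mid B\in\onabla\prox_g(\yb+\yba)\}\ne\emptyset .
\]
This defines a bijection $q\mapsto B_q$ from $\Q$ onto $\onabla\prox_g(\yb+\yba)$. The matrices $B_q$ are symmetric and positive semidefinite, and
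\begin{equation}\label{EqqB}
\dom q=\rge B_q,\qquad 2q(v)=\ip{v,(B_q^\dag-I)v}\quad\text{for }v\in\dom q.
\end{equation}
The \emph{second-order qualification condition} (SOQC) of \cite[Section 3]{GO26} can be written as
\[
\ker J^T\cap(\dom q)^\perp=\{0\}\quad\text{for all }q\in\Q.
\]

We refer to \cite{Ro23} for \emph{strong variational sufficiency} and to \cite{BR24} for \emph{full primal-dual stability}. The former is a sufficient condition for local optimality of $\xb$. The latter asks that the localized optimal solution and its multiplier be unique and Lipschitz in $(a^*,b)$. Beyond this, we need only the following facts about them.

\begin{theorem}[{Gfrerer and Outrata \cite[Theorems 4.8 and 3.6]{GO26}}]\label{ThGO}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\SKKT$ has the Aubin property and $\omega_q$ is positive semidefinite for every $q\in\Q$.
\item[(b)] SOQC holds and $\omega_q$ is positive definite for every $q\in\Q$.
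\item[(c)] SOQC and strong variational sufficiency hold at $\xb$ for $\yba$.
\end{enumerate}
They imply that $\SKKT$ has a single-valued Lipschitzian localization and that $(\xb,\yba)$ is fully stable. Moreover, SOQC alone ensures the implication
\begin{equation}\label{EqMult}
x_\nu\to\xb,\quad y_\nu\to\yb,\quad y_\nu^*\in\partial g(y_\nu),\quad\nabla F(x_\nu)^Ty_\nu^*\to J^T\yba\quad\Longrightarrow\quad y_\nu^*\to\yba .
\end{equation}
\end{theorem}

\section{On the index and the orientation of Lipschitz mappings}
Throughout this section $N\ge2$ and $k\in\{1,\dots,N-1\}$.

Let $V\subset\R^N$ be an open ball and let $\phi$ be of class $C^1$ near $\overline V$. We call $\phi$ \emph{admissible} if it has no critical point on $\partial V$ and if, at each critical point $x\in V$, the gradient $\nabla\phi$ is differentiable and $\nabla^2\phi(x)$ is nonsingular with index different from $k$. An admissible function has finitely many critical points in $V$, and we put
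\[
\deg_k(\phi):=\sum_{\substack{x\in V,\ \nabla\phi(x)=0\\ \ind\nabla^2\phi(x)<k}}\sgn\det\nabla^2\phi(x).
\]
This is only a part of the sum that gives the Brouwer degree of $\nabla\phi$. The next lemma shows that it is nevertheless stable. The proof combines the argument behind the strong Morse inequalities \cite[\S5]{Mi63} with the interleaving of sublevel sets known from persistent homology \cite{CEH07}.

\begin{lemma}\label{LemPartial}
Let $h$ be of class $C^1$ near $\overline V$, without critical points on $\partial V$. Then there is $\delta>0$ such that $\deg_k(\phi)$ is the same for all admissible $\phi$ with $\norm{\phi-h}_{C^1(\overline V)}<\delta$.
\end{lemma}
\begin{proof}
\emph{Step 1: a fixed extension of $h$.} Choose $\psi\in C^1(\R^N)$ that equals $h$ near $\overline V$ and equals $\norm{x}^2$ for large $\norm x$. Its critical points outside $V$ form a compact set $K$ disjoint from $\overline V$. Take $\eta\in C_c^\infty(\R^N\setminus\overline V)$ with $\eta=1$ near $K$. Replace $\psi$ by $\psi+\eta(\tilde\psi-\psi)$, where $\tilde\psi$ is a smooth Morse function with distinct critical values that is sufficiently $C^1$-close to $\psi$ on the support of $\eta$. Then $\psi$ has finitely many critical points outside $V$, it is smooth near them, and they are nondegenerate with distinct values.

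Let $p_1,\dots,p_r$ be those of index $k$, where $r=0$ is allowed, and put $c_i:=\psi(p_i)$. In a Morse chart around $p_i$, disjoint from $\overline V$, we have $\psi=c_i-\norm{\xi_-}^2+\norm{\xi_+}^2$ with $\xi_-\in\R^k$. Fix $\epsilon>0$ so small that $|c_i-c_j|>2\epsilon$ for $i\ne j$ and that the charts contain the discs
\[
\Delta_i:=\{\xi_+=0,\ \norm{\xi_-}^2\le2\epsilon\}.
\]
The boundary $\sigma_i$ of $\Delta_i$ is a $(k-1)$-cycle in the level set $\{\psi=c_i-2\epsilon\}$.

\emph{Step 2: gluing and smoothing.} Take $\zeta\in C_c^\infty(V)$ with $0\le\zeta\le1$ and $\zeta=1$ on an open set $V'$ containing the critical points of $h$ in $V$. On $\overline V\setminus V'$ the gradient of $h$ is bounded away from zero. Hence there is $\delta\in(0,\epsilon/4)$ such that, whenever $\norm{\phi-h}_{C^1(\overline V)}<\delta$, neither $\phi$ nor $\phi_1:=\psi+\zeta(\phi-h)$ has a critical point in $\overline V\setminus V'$. Let such a $\phi$ be admissible. Since $\phi_1=\phi$ on $V'$, the critical points of $\phi_1$ are those of $\phi$ in $V$ and those of $\psi$ outside $V$.

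Let $p\in V$ be one of them and let $T$ be the second-order Taylor polynomial of $\phi$ at $p$. Take a smooth cutoff function $\rho$ supported in $\B$ and equal to $1$ on $\frac12\B$, and replace $\phi_1$ by
\[
\phi_1+\rho\big((\cdot-p)/s\big)(T-\phi_1).
\]
The new function equals $T$ for $\norm{x-p}\le s/2$. For $s/2\le\norm{x-p}\le s$ its gradient is $\nabla^2\phi(p)(x-p)+o(s)$, which is nonzero if $s$ is small. So the critical points and their indices do not change.

After doing this at each such $p$, we have a function $\phi_2$ that is smooth outside a compact set $K'$, where $K'$ contains no critical point and meets no disc $\Delta_i$. Take $\eta'\in C^\infty_c(\R^N)$ equal to $1$ near $K'$ and equal to $0$ near the critical points and the discs. Put $\hat\phi:=\phi_2+\eta'(\phi_3-\phi_2)$, where $\phi_3$ is a sufficiently fine mollification of $\phi_2$. Then $\hat\phi$ is a smooth Morse function with the same critical points and indices as $\phi_1$. It equals $\psi$ near each $\Delta_i$ and for large $\norm x$, and we can arrange that
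\begin{equation}\label{EqClose}
|\hat\phi-\psi|\le\epsilon/2\quad\text{on }\R^N.
\end{equation}
Its critical points of index $k$ are exactly $p_1,\dots,p_r$.

\emph{Step 3: counting.} Write $X^a:=\{\hat\phi\le a\}$ and $e(X):=\sum_{j<k}(-1)^j\dim H_j(X)$. Let $c$ be a critical value of $\hat\phi$ and let $X^\pm:=X^{c\pm\tau}$ with small $\tau>0$. By \cite[\S3]{Mi63}, the space $H_j(X^+,X^-)$ has a basis given by the descending discs of the critical points of index $j$ at level $c$. Let $Z_c$ be the image of the boundary map $H_k(X^+,X^-)\to H_{k-1}(X^-)$. It is spanned by $[\sigma_i]$ if $c=c_i$, and it is zero if $c\notin\{c_1,\dots,c_r\}$. The exact sequence
\[
0\to Z_c\to H_{k-1}(X^-)\to H_{k-1}(X^+)\to H_{k-1}(X^+,X^-)\to\dots\to H_0(X^+,X^-)\to0
\]
gives
\[
\sum_{j<k}(-1)^j\dim H_j(X^+,X^-)=e(X^+)-e(X^-)+(-1)^{k-1}\dim Z_c .
\]
Low sublevel sets are empty and high ones are balls. Summation over all critical values therefore yields
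\begin{equation}\label{EqCount}
\deg_k(\phi)+d_0=1+(-1)^{k-1}\sum_{i=1}^r\dim Z_{c_i},
\end{equation}
where $d_0$ is the contribution of the critical points outside $V$ and does not depend on $\phi$.

It remains to show that $\dim Z_{c_i}$ does not depend on $\phi$. If $c_i-2\epsilon\le a\le b<c_i$, no critical point of index $k$ has its value in $(a,b]$. Thus $H_k(X^b,X^a)=0$ by \cite[\S3]{Mi63}, and $H_{k-1}(X^a)\to H_{k-1}(X^b)$ is injective. Consequently, for each $a\in[c_i-2\epsilon,c_i)$, we have $Z_{c_i}=0$ if and only if $\sigma_i$ bounds in $X^a$. If $\hat\phi'$ is constructed from a second admissible function, then \eqref{EqClose} gives
\[
\{\hat\phi\le c_i-2\epsilon\}\subset\{\hat\phi'\le c_i-\epsilon\},
\]
and the same holds with the two functions interchanged. Hence $Z_{c_i}$ vanishes for both functions or for neither, and the assertion follows from \eqref{EqCount}.
\end{proof}

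We can now prove the intermediate value theorem for the index.

\begin{theorem}\label{ThGap}
Let $\Omega\subset\R^N$ be open and connected, let $h:\Omega\to\R$ have a locally Lipschitz gradient, and let $c>0$. Let $D\subset\D_{\nabla h}$ have full measure in $\Omega$, and suppose that each $x\in D$ satisfies
\begin{equation}\label{EqGap}
\lambda_k(\nabla^2h(x))\ge c\qquad\text{or}\qquad\lambda_{k+1}(\nabla^2h(x))\le-c.
\end{equation}
Then one and the same of these inequalities holds at all points of $D$.
\end{theorem}
\begin{proof}
Let $E$ be the set of $x\in D$ satisfying the first inequality. Fix an open ball $V$ with $\overline V\subset\Omega$ and a function $\theta\in C_c^\infty(V)$ with $\norm{\nabla^2\theta}\le c/2$ everywhere. For $s\in[0,1]$, $|t|<c/2$ and $v\in\R^N$ put
\[
h_{s,t,v}(x):=h(x)+s\theta(x)+\tfrac t2\norm x^2-\ip{v,x}.
\]
The Hessian of this function has index less than $k$ on $E$ and greater than $k$ on $D\setminus E$. The sets $\partial V$ and $\Omega\setminus D$ are null. Hence, for fixed $s$ and $t$, the function $h_{s,t,v}$ is admissible for a.e.\ $v$, and \eqref{EqArea} gives
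\begin{equation}\label{EqIntegral}
\int_{\R^N}\deg_k(h_{s,t,v})\,dv=\int_{E\cap V}\det(\nabla^2h+s\nabla^2\theta+tI)\,dx.
\end{equation}

Fix $t$, and let $v$ be such that $h_{0,t,v}$ and $h_{1,t,v}$ are admissible. Since $\theta$ vanishes near $\partial V$, none of the functions $h_{s,t,v}$ has a critical point on $\partial V$. Each of them is a $C^1$-limit of admissible functions $h_{s,t,v'}$. By Lemma \ref{LemPartial}, all admissible functions close enough to $h_{s,t,v}$ have a common value $d(s)$ of $\deg_k$, and $d$ is locally constant on $[0,1]$. Thus $\deg_k(h_{0,t,v})=\deg_k(h_{1,t,v})$. By \eqref{EqIntegral},
\[
\int_{E\cap V}\det(\nabla^2h+\nabla^2\theta+tI)\,dx=\int_{E\cap V}\det(\nabla^2h+tI)\,dx\qquad\text{for all }|t|<c/2.
\]
Both sides are polynomials in $t$. Comparing the coefficients of $t^{N-1}$, we obtain
\[
\int_E\operatorname{tr}\nabla^2\theta\,dx=0 .
\]
By scaling, this holds for all $\theta\in C_c^\infty(V)$. So the characteristic function of $E$ is harmonic in the sense of distributions on each such ball. By Weyl's lemma it agrees a.e.\ with a continuous function. As $\Omega$ is connected, one of the sets $E$ and $D\setminus E$ is null.

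We finally show that this null set is empty. Passing from $(h,k)$ to $(-h,N-k)$ interchanges the two sets, so we may assume that $E$ is null. Suppose that $p\in E$. Choose $|t|<c/2$ such that $\nabla^2h(p)+tI$ is nonsingular, and put $v_0:=\nabla h(p)+tp$. On a small ball $V$ around $p$, the function $h_{0,t,v_0}$ is admissible and $p$ is its only critical point. Hence $\deg_k(h_{0,t,v_0})=\pm1$. By Lemma \ref{LemPartial}, $\deg_k(h_{0,t,v})\neq0$ for a.e.\ $v$ near $v_0$. All these $v$ lie in the image of $E$ under the locally Lipschitz mapping $x\mapsto\nabla h(x)+tx$. This is impossible because $E$ is null.
\end{proof}

\begin{remark}
Suppose that $\det\nabla^2h\ge\delta>0$ a.e. Then, locally, \eqref{EqGap} holds for every odd $k<N$, and the index is constant a.e. This is \cite[Theorem 1.1]{GT25}. Condition \eqref{EqGap} by itself permits Hessians that are singular or have determinants of either sign. Integrals of the Hessian determinant over sets of prescribed index, as in \eqref{EqIntegral}, go back in this context to \v Sver\'ak \cite{Sv92}.
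\end{remark}

The second theorem of this section does not require a gradient structure.

\begin{theorem}\label{ThSign}
Let $\Omega\subset\R^N$ be open and connected. Let $\Phi:\Omega\to\R^N$ be Lipschitz, directionally differentiable at every point, and metrically regular around every point of its graph. Then $\det\nabla\Phi$ is nonzero and has one sign on $\D_\Phi$.
\end{theorem}
\begin{proof}
By metric regularity, $\Phi$ is open, and for $x\in\Omega$, $w\in\R^N$ and small $t>0$ there are points $x_t=x+O(t)$ with $\Phi(x_t)=\Phi(x)+tw$. A cluster point $u$ of $(x_t-x)/t$ satisfies $\Phi'(x;u)=w$. So all directional derivatives are surjective, and all Jacobians are nonsingular.

Let $\Omega_+$ and $\Omega_-$ be the disjoint open sets of points near which $\det\nabla\Phi$ is a.e.\ positive and a.e.\ negative, respectively. It suffices to prove that $\Sigma:=\Omega\setminus(\Omega_+\cup\Omega_-)$ is empty. Indeed, the sign is then a.e.\ constant because $\Omega$ is connected. Formula \eqref{EqDegree}, applied on a small ball around a given $x\in\D_\Phi$, shows that $\det\nabla\Phi(x)$ has this sign as well. So assume that $\Sigma\ne\emptyset$.

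\emph{Step 1: choice of a point in $\Sigma$.} Extend $\Phi$ to a Lipschitz mapping on $\R^N$ and put $\Phi_{y,t}(u):=(\Phi(y+tu)-\Phi(y))/t$. The sets
\[
\Sigma_{ij}:=\big\{y\in\Sigma\mid\norm{\Phi_{y,s}(u)-\Phi_{y,t}(u)}\le1/i\ \text{ for all }u\in\B,\ s,t\in(0,1/j]\big\}
\]
are closed in $\Sigma$. For fixed $i$ they cover $\Sigma$, because the difference quotients of a Lipschitz mapping converge uniformly on $\B$ when they converge pointwise. The space $\Sigma$ is locally compact. By Baire's theorem, it contains a point that, for each $i$, lies in the relative interior of some $\Sigma_{ij}$. We may assume that this point is $0$ and that $\Phi(0)=0$. Let $\Psi:=\Phi'(0;\cdot)$. For such a pair $i,j$, for $y\in\Sigma$ near $0$ and for $t\le1/j$, we have
\[
\sup_\B\norm{\Phi_{y,t}-\Psi}\le 2/i+\sup_\B\norm{\Phi_{y,1/j}-\Phi_{0,1/j}}\le3/i .
\]
Therefore
\begin{equation}\label{EqStrict}
\Phi(x)-\Phi(y)=\Psi(x-y)+o(\norm{x-y})\qquad\text{as }x\to0,\ \Sigma\ni y\to0.
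\end{equation}

The set $L:=\{d\mid\Psi(u+d)=\Psi(u)+\Psi(d)\text{ for all }u\}$ is an additive group and a cone. Hence it is a subspace, and $\Psi$ is linear on it. Let $x_\nu,y_\nu\to0$ in $\Sigma$ with $t_\nu:=\norm{x_\nu-y_\nu}>0$ and $(x_\nu-y_\nu)/t_\nu\to d$. Applying \eqref{EqStrict} to the pairs $(x_\nu+t_\nu u,y_\nu)$, $(x_\nu+t_\nu u,x_\nu)$ and $(x_\nu,y_\nu)$, we find that $d\in L$. Thus
\begin{equation}\label{EqFlat}
\dist(x-y,L)=o(\norm{x-y})\qquad\text{as }x,y\to0\text{ in }\Sigma.
\end{equation}

\emph{Step 2: the case $\dim L\le N-2$.} By \eqref{EqFlat}, the orthogonal projection onto $L$ is bi-Lipschitz on $\Sigma\cap V$ for a small open ball $V$ around $0$. So $\Sigma\cap V$ has $(N-1)$-dimensional Hausdorff measure zero, and $V\setminus\Sigma$ is connected. This set then lies in $\Omega_+$ or in $\Omega_-$. Hence $\det\nabla\Phi$ has one sign a.e.\ in $V$, contrary to $0\in\Sigma$.

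\emph{Step 3: the case $\dim L\ge N-1$.} Take a hyperplane $L_0\subset L$ through $0$ and a vector $e\notin L_0$. Then $\Psi(d\pm te)=\Psi(d)+t\Psi(\pm e)$ for $d\in L_0$ and $t\ge0$. Since $\Psi$ is surjective, $\Psi(L_0)$ is a hyperplane, and $\Psi(e)$ and $\Psi(-e)$ lie strictly on opposite sides of it. So $\Psi$ consists of two nonsingular linear pieces whose determinants have the same sign. After a reflection of the image space, we may assume that they are positive. Choose $\gamma>0$ such that $\norm{\Psi(u)}\ge2\gamma\norm u$ for all $u$, and such that all matrices within distance $\gamma$ of either piece have positive determinant.

Since $\Psi$ is Lipschitz, \eqref{EqFlat} and the definition of $L$ give $\Psi(x)-\Psi(y)=\Psi(x-y)+o(\norm{x-y})$ as $x,y\to0$ in $\Sigma$. In view of \eqref{EqStrict}, there is an open ball $V$ of radius $r$ around $0$, with $\overline V\subset\Omega$, such that $\Phi-\Psi$ is $\gamma$-Lipschitz on $K:=\Sigma\cap\overline V$ and
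\begin{equation}\label{EqSep}
\norm{\Phi(x)-\Phi(y)-\Psi(x-y)}\le\gamma\norm{x-y}\qquad\text{for }x\in\overline V,\ y\in K.
\end{equation}
By Kirszbraun's theorem, the restriction of $\Phi-\Psi$ to $K$ has a $\gamma$-Lipschitz extension $R$ to $\R^N$. The mapping $\tilde\Phi:=\Psi+R$ has positive Jacobian determinant a.e.\ and agrees with $\Phi$ on $K$. In particular, $\det\nabla\Phi>0$ a.e.\ on $K$.

Put $O:=\Omega_-\cap V$, so that $\partial O\subset K\cup\partial V$. The linear homotopy between $\Phi$ and $\tilde\Phi$ is stationary on $K$. On $\partial V$ it stays within $\gamma r$ of $\Psi$ and so has norm at least $\gamma r$. By homotopy invariance and \eqref{EqDegree},
\[
\deg(\Phi,O,v)=\deg(\tilde\Phi,O,v)\ge0\qquad\text{whenever }\norm v<\gamma r,\ v\notin\Phi(K).
\]
Suppose that some $x\in O$ satisfies $\norm{\Phi(x)}<\gamma r$. By \eqref{EqSep}, the point $\Phi(x)$ is not in the compact set $\Phi(K)$. Since $\Phi$ is open, every $v$ near $\Phi(x)$ has a preimage in $O$. Now \eqref{EqDegree} gives $\deg(\Phi,O,v)<0$ for a.e.\ such $v$, a contradiction. So $\Omega_-$ misses a neighborhood of $0$. It follows that $\det\nabla\Phi>0$ a.e.\ near $0$, again contrary to $0\in\Sigma$.
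\end{proof}

\section{Characterizations of the Aubin property by Morse indices}
We return to problem \eqref{EqProblem} under Assumption \ref{Ass}.

\begin{definition}
An element $q\in\Q$ is \emph{regular} if
\begin{equation}\label{EqRegular}
Au+J^Tv^*=0,\quad v^*\in\partial q(Ju)\quad\Longrightarrow\quad(u,v^*)=(0,0).
\end{equation}
Following the terminology of \cite{GO22}, we say that \emph{SCD regularity} holds if every $q\in\Q$ is regular. With the forms $\omega_q$ from \eqref{EqForm}, the \emph{index set} of $(\xb,\yba)$ is
\[
\I:=\{\ind\omega_q\mid q\in\Q\}.
\]
\end{definition}

To each $q\in\Q$ we attach the symmetric matrix
\begin{equation}\label{EqM}
M_q:=\begin{pmatrix}A+J^T(I-B_q)J&J^T(I-B_q)\\(I-B_q)J&-B_q\end{pmatrix}.
\end{equation}
Its quadratic form is
\begin{equation}\label{EqMForm}
(u,s)\mapsto\ip{u,Au}+\ip{p,(I-B_q)p}-\norm s^2,\qquad p:=Ju+s.
\end{equation}
The next lemma is a version of the usual inertia formula for bordered matrices.

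\begin{lemma}\label{LemInertia}
For $q\in\Q$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] $q$ is regular.
\item[(ii)] $M_q$ is nonsingular.
\item[(iii)] $\ker J^T\cap(\dom q)^\perp=\{0\}$ and $\omega_q$ is nondegenerate on $U_q$.
\end{enumerate}
If they hold, then $\ind M_q=m+\ind\omega_q$.
\end{lemma}
\begin{proof}
Write $B:=B_q$. With $p=Ju+s$, the equation $M_q(u,s)=0$ reads $Au+J^T(I-B)p=0$ and $Ju=Bp$. The second equation is equivalent to $s=(I-B)p$, and also to $(Ju,s)\in\rge(B,I-B)=\gph\partial q$. So the kernel of $M_q$ is the solution set of the system in \eqref{EqRegular}. This proves (i)$\Leftrightarrow$(ii).

Substitute $p=B^\dag Ju+p_0+p_1$, with $p_0\in\ker B$ and $p_1\in\rge B$, into \eqref{EqMForm}. In the coordinates $(u,p_0,p_1)$ the form becomes $\beta(u,p_0)-\ip{p_1,Bp_1}$, where
\[
\beta(u,p_0):=\ip{u,Gu}+2\ip{p_0,Ju},\qquad G:=A+J^T(B^\dag-I)J.
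\]
The term $-\ip{p_1,Bp_1}$ is negative definite on $\rge B$. By \eqref{EqqB}, we have $\ker B=(\dom q)^\perp$ and $\ip{u,Gu}=\omega_q(u)$ on $U_q$. The kernel of $\beta$ consists of the pairs with $u\in U_q$ and $Gu+J^Tp_0=0$. Since $U_q^\perp=J^T(\ker B)$, this kernel is trivial exactly when (iii) holds.

Assume now that $\beta$ is nondegenerate. It vanishes on $\{0\}\times\ker B$, the $\beta$-orthogonal complement of this subspace is $U_q\times\ker B$, and the form induced on the quotient is $\omega_q$. Hence $\beta$ is the orthogonal sum of a copy of $\omega_q$ and $\dim\ker B$ hyperbolic planes. We obtain $\ind M_q=\ind\omega_q+\dim\ker B+\dim\rge B$, as claimed.
\end{proof}

In order to apply Section 3, we use the augmented Lagrangian, cf.\ \cite{Ro23}. For $\lambda>0$ let
\[
e_\lambda(z):=\min_y\Big\{g(y)+\frac1{2\lambda}\norm{y-z}^2\Big\}
\]
be the Moreau envelope of $g$. Put
\[
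\ell(x,w):=f(x)+e_1(F(x)+w)-\tfrac12\norm w^2,\qquad\bar\xi:=(\xb,\yba).
\]
With $z:=F(x)+w$ we have
\begin{equation}\label{EqGrad}
\nabla\ell(x,w)=\big(\nabla_x\lag(x,z-\prox_g(z)),\ F(x)-\prox_g(z)\big).
\end{equation}
In particular, $\nabla\ell$ is locally Lipschitz on $\R^{n+m}$ and $\nabla\ell(\bar\xi)=0$.

\begin{lemma}\label{LemAug}
The following assertions hold.
\begin{enumerate}
\item[(i)] $\SKKT$ has the Aubin property if and only if $\nabla\ell$ is metrically regular around $(\bar\xi,0)$. It has a finite-valued localization if and only if $\nabla\ell$ is discrete on a neighborhood of $\bar\xi$.
\item[(ii)] $\onabla(\nabla\ell)(\bar\xi)=\{M_q\mid q\in\Q\}$.
\item[(iii)] The Aubin property of $\SKKT$ implies SCD regularity.
\item[(iv)] Under SCD regularity, there is $c>0$ such that the following holds for every sufficiently small open ball $\Omega$ around $\bar\xi$. The matrices $\nabla^2\ell(\xi)$, $\xi\in\Omega\cap\D_{\nabla\ell}$, have no eigenvalue in $(-c,c)$, and the set of their indices is $m+\I$.
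\end{enumerate}
\end{lemma}
\begin{proof}
The inclusion $y^*\in\partial g(F(x)+b)$ means $\prox_g(F(x)+b+y^*)=F(x)+b$. So \eqref{EqGrad} gives
\[
\SKKT(a^*,b)=(\nabla\ell)^{-1}(a^*,-b)-(0,b).
\]
Adding a linear function of the parameter affects neither the Aubin property nor the existence of a finite-valued localization. Since compact discrete sets are finite, (i) follows.

By \eqref{EqGrad}, $\nabla\ell$ is differentiable at $(x,w)$ if and only if $\prox_g$ is differentiable at $z=F(x)+w$. In that case, $\nabla^2\ell(x,w)$ is given by \eqref{EqM} with $A$, $J$, $B_q$ replaced by $\nabla_{xx}^2\lag(x,z-\prox_g(z))$, $\nabla F(x)$, $\nabla\prox_g(z)$. Passing to limits yields (ii).

If $\nabla\ell$ is metrically regular around $(\bar\xi,0)$ with constant $\kappa$, then its Jacobians near $\bar\xi$ have inverses of norm at most $\kappa$. So their limits are nonsingular, and (iii) follows from (ii) and Lemma \ref{LemInertia}.

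Under SCD regularity, the set in (ii) is a compact set of nonsingular matrices with indices $m+\ind\omega_q$. The distance of $\nabla^2\ell(\xi)$ from this set tends to zero as $\xi\to\bar\xi$, and each $M_q$ is a limit of such Hessians. The index is locally constant on nonsingular symmetric matrices, and (iv) follows.
\end{proof}

We come to the first main result of this section.

\begin{theorem}\label{ThInterval}
If SCD regularity holds, then $\I$ contains every integer between $\min\I$ and $\max\I$.
\end{theorem}
\begin{proof}
Suppose that $\min\I<j<\max\I$ and $j\notin\I$. Take $c$ and $\Omega$ from Lemma \ref{LemAug}(iv). Then \eqref{EqGap} holds for $h=\ell$ and $k=m+j$ at every point of $D:=\Omega\cap\D_{\nabla\ell}$, and both alternatives occur. This contradicts Theorem \ref{ThGap}.
\end{proof}

The second main result treats arbitrary KKT points.

\begin{theorem}\label{ThAubin}
The following statements are equivalent.
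\begin{enumerate}
\item[(i)] SCD regularity holds and all forms $\omega_q$, $q\in\Q$, have the same Morse index.
\item[(ii)] The determinants $\det M_q$, $q\in\Q$, are nonzero and have the same sign.
\item[(iii)] SCD regularity holds and $\I$ does not contain two consecutive integers.
\item[(iv)] $\SKKT$ has the Aubin property and a finite-valued localization.
\end{enumerate}
If $g$ is twice epi-differentiable around $(\yb,\yba)$, they are also equivalent to
\begin{enumerate}
\item[(v)] $\SKKT$ has the Aubin property.
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf (i)$\Rightarrow$(ii)$\Rightarrow$(iii):} By Lemma \ref{LemInertia}, $q$ is regular if and only if $\det M_q\ne0$, and then $\sgn\det M_q=(-1)^{m+\ind\omega_q}$.

{\bf (iii)$\Rightarrow$(i):} This follows from Theorem \ref{ThInterval}.

{\bf (i)$\Rightarrow$(iv):} By Lemma \ref{LemAug}(iv), on a ball around $\bar\xi$ the determinant of $\nabla^2\ell$ has one sign and modulus at least $c^{n+m}$ a.e. Apply Theorem \ref{ThClassical}(i) and Lemma \ref{LemAug}(i).

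{\bf (iv)$\Rightarrow$(ii):} By Lemma \ref{LemAug}(i), $\nabla\ell$ is open and discrete on a ball around $\bar\xi$. By Theorem \ref{ThClassical}(ii), $\det\nabla^2\ell$ does not take both signs there. The matrices $M_q$ are limits of these Hessians, and they are nonsingular by Lemma \ref{LemAug}(iii).

{\bf (v)$\Rightarrow$(ii):} Under the additional hypothesis, $\prox_g$ is directionally differentiable near $\yb+\yba$. By \eqref{EqGrad}, so is $\nabla\ell$ near $\bar\xi$. Metric regularity around $(\bar\xi,0)$ persists at nearby points of the graph. So Theorem \ref{ThSign} applies on a ball around $\bar\xi$, and we conclude as in the previous implication. The implication (iv)$\Rightarrow$(v) is trivial.
\end{proof}

\begin{remark}
If $\Q$ is a singleton, or if all forms $\omega_q$ are positive semidefinite, then $\I$ is a singleton and (i) reduces to SCD regularity. These are the two cases in which the Aubin property was characterized in \cite[Theorems 4.3 and 4.8]{GO26}. Statement (ii) extends the coherent orientation condition of \cite{Ko80,Ro92} from polyhedral constraints to general convex functions.
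\end{remark}

The following example shows that Theorem \ref{ThAubin} covers KKT points without a single-valued localization. That such points exist is known from \cite[Section 5]{MS25}.

\begin{example}
On $\R^2$ let $h=r^2\cos3\vartheta$ in polar coordinates. Its gradient is Lipschitz. For $r>0$ its Hessian in the polar frame is
\[
\begin{pmatrix}2\cos3\vartheta&-3\sin3\vartheta\\-3\sin3\vartheta&-7\cos3\vartheta\end{pmatrix}.
\]
This matrix has determinant at most $-9$ and norm less than $8$. So $g:=h+4\norm\cdot^2$ is convex. Put $f:=-4\norm\cdot^2$, $F(x):=x$ and $\xb=\yba=0$. The forms $\omega_q$ are given by the Hessians of $h$ at nonzero points. Hence SCD regularity holds and $\I=\{1\}$, and $\SKKT$ has the Aubin property. It has no single-valued localization, because $\nabla h(-x)=\nabla h(x)$.
\end{example}

We now turn to index zero.

\begin{proposition}\label{PropMin}
If SCD regularity holds and $\xb$ is a local minimizer of \eqref{EqProblem}, then $0\in\I$.
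\end{proposition}
\begin{proof}
Adding $\norm{x-\xb}^4$ to $f$ changes neither $A$ nor $\I$. So we may assume that $\xb$ is the only minimizer of $\varphi$ on a closed ball $X$ around $\xb$ of radius at most $1$.

For $\lambda\in(0,1)$ let $Z_\lambda$ be the null set where $\nabla e_\lambda$ is not differentiable. The locally Lipschitz mapping
\[
(x,z)\mapsto\big(\nabla_x\lag(x,\nabla e_\lambda(z)),\ z-F(x)\big)
\]
sends $\R^n\times Z_\lambda$ to a null set. Choose $(a^*_\lambda,b_\lambda)$ outside this image, with norm at most $\lambda$, and let $x_\lambda$ minimize
\[
f(x)-\ip{a^*_\lambda,x-\xb}+e_\lambda(F(x)+b_\lambda)
\]
over $X$. Put $z_\lambda:=F(x_\lambda)+b_\lambda$, $y_\lambda^*:=\nabla e_\lambda(z_\lambda)$ and $y_\lambda:=z_\lambda-\lambda y_\lambda^*$. Then $y_\lambda^*\in\partial g(y_\lambda)$. Comparison with $x=\xb$ gives
\[
f(x_\lambda)+g(y_\lambda)+\frac1{2\lambda}\norm{z_\lambda-y_\lambda}^2\le\varphi(\xb)+2\lambda .
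\]
The points $x_\lambda,z_\lambda$ are bounded and $g$ has an affine minorant, so $z_\lambda-y_\lambda\to0$ as $\lambda\downarrow0$. By lower semicontinuity, each cluster point of $x_\lambda$ minimizes $\varphi$ on $X$. Hence $x_\lambda\to\xb$ and $y_\lambda\to\yb$.

For small $\lambda$, the point $x_\lambda$ is interior to $X$, and therefore $\nabla_x\lag(x_\lambda,y_\lambda^*)=a^*_\lambda$. SOQC holds by Lemma \ref{LemInertia}, so \eqref{EqMult} gives $y^*_\lambda\to\yba$. By the choice of $(a^*_\lambda,b_\lambda)$, the Hessian $W_\lambda:=\nabla^2e_\lambda(z_\lambda)$ exists. With $A_\lambda:=\nabla^2_{xx}\lag(x_\lambda,y_\lambda^*)$ and $J_\lambda:=\nabla F(x_\lambda)$, minimality implies that $A_\lambda+J_\lambda^TW_\lambda J_\lambda$ is positive semidefinite.

The graphs of $\nabla e_\lambda$, $\partial g$ and $\prox_g$ are related by invertible linear maps. The tangent cone to $\gph\partial g$ at $(y_\lambda,y_\lambda^*)$ is therefore the $m$-dimensional subspace $\rge(I-\lambda W_\lambda,W_\lambda)$. It follows that the Lipschitz mapping $\prox_g$ is differentiable at $y_\lambda+y_\lambda^*$, with a Jacobian $B_\lambda$ satisfying
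\[
\rge(B_\lambda,I-B_\lambda)=\rge(I-\lambda W_\lambda,W_\lambda).
\]
Let $M_\lambda$ be the matrix \eqref{EqM} built from $A_\lambda,J_\lambda,B_\lambda$. Given $u\in\R^n$, put $v^*:=W_\lambda J_\lambda u$ and $s:=(1-\lambda)v^*$. The pair $(J_\lambda u-\lambda v^*,v^*)$ lies in the above subspace, and the sum of its components is $p:=J_\lambda u+s$. Hence $(I-B_\lambda)p=v^*$. By \eqref{EqMForm}, the quadratic form of $M_\lambda$ at $(u,s)$ equals
\[
\ip{u,(A_\lambda+J_\lambda^TW_\lambda J_\lambda)u}+\lambda(1-\lambda)\norm{v^*}^2\ge0 .
\]
So this form is nonnegative on an $n$-dimensional subspace, and $\ind M_\lambda\le m$. Along a sequence $\lambda\downarrow0$ we have $B_\lambda\to B_q$, and thus $M_\lambda\to M_q$, for some $q\in\Q$. Then $\ind M_q\le m$, and Lemma \ref{LemInertia} gives $\ind\omega_q=0$.
\end{proof}

Our third main result strengthens \cite[Theorem 4.8]{GO26}.

\begin{theorem}\label{ThStable}
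The following statements are equivalent.
\begin{enumerate}
\item[(i)] SOQC and strong variational sufficiency hold at $\xb$ for $\yba$.
\item[(ii)] SCD regularity holds, at least one form $\omega_q$ is positive semidefinite, and no form $\omega_q$ has Morse index one.
\item[(iii)] SCD regularity holds, $\xb$ is a local minimizer of \eqref{EqProblem}, and no form $\omega_q$ has Morse index one.
\item[(iv)] $\SKKT$ has the Aubin property and a finite-valued localization, and at least one form $\omega_q$ is positive semidefinite.
\end{enumerate}
If $g$ is twice epi-differentiable around $(\yb,\yba)$, they are also equivalent to
\begin{enumerate}
\item[(v)] $\SKKT$ has the Aubin property and at least one form $\omega_q$ is positive semidefinite.
\end{enumerate}
In {\rm(ii)} and {\rm(iii)}, SCD regularity may be replaced by the Aubin property of $\SKKT$. If {\rm(i)--(iv)} hold, then $\SKKT$ has a single-valued Lipschitzian localization and $(\xb,\yba)$ is fully stable.
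\end{theorem}
\begin{proof}
By Theorem \ref{ThGO} and Lemma \ref{LemInertia}, statement (i) is equivalent to
\begin{equation}\label{EqZero}
\text{SCD regularity together with }\ \I=\{0\}.
\end{equation}

{\bf (i)$\Rightarrow$(iii):} Strong variational sufficiency implies local optimality, and the rest is contained in \eqref{EqZero}.

{\bf (iii)$\Rightarrow$(ii):} This is Proposition \ref{PropMin}.

{\bf (ii)$\Rightarrow$(i):} We have $0\in\I$ and $1\notin\I$. So Theorem \ref{ThInterval} gives \eqref{EqZero}.

{\bf (i)$\Leftrightarrow$(iv), (i)$\Leftrightarrow$(v):} By Theorem \ref{ThAubin}, statement (iv) means that SCD regularity holds and that $\I$ is a singleton containing $0$. This is \eqref{EqZero}. Under the additional hypothesis, the same argument applies to (v).

The Aubin property follows from (i) by Theorem \ref{ThGO}, and it implies SCD regularity by Lemma \ref{LemAug}(iii). So it can replace SCD regularity in (ii) and (iii). The last assertion follows from Theorem \ref{ThGO}.
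\end{proof}

The exclusion of index one cannot be dropped from (ii) or (iii).

\begin{example}
Let $f(x)=\frac12(x_1^2+x_2^2)+2x_1x_2$ and $F(x)=x$, let $g$ be the indicator function of $\R^2_+$, and let $\xb=\yba=0$. Then $\xb$ is the unique global minimizer. The bundle $\Q$ consists of the indicator functions of the four coordinate subspaces of $\R^2$. The form $\omega_q$ has the eigenvalues $3$ and $-1$ for the whole plane, and it is positive definite for the other three subspaces. So SCD regularity holds and $\I=\{0,1\}$. Strong variational sufficiency fails by Theorem \ref{ThStable}, and the Aubin property fails by Theorem \ref{ThAubin}.
\end{example}

\section{Conclusion}
Under SCD regularity, the index set $\I$ is an interval for every proper l.s.c.\ convex outer function. This leaves three possibilities.
\begin{enumerate}
\item[(i)] $\I=\{0\}$. This is the case of strong variational sufficiency. To verify it, it suffices to find one form of index zero, or to know that $\xb$ is a local minimizer, and to exclude index one.
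\item[(ii)] $\I=\{j\}$ with $j\ge1$. Then $\xb$ is not a local minimizer, but $\SKKT$ has the Aubin property and a finite-valued localization.
\item[(iii)] $\I$ contains two consecutive integers. Then $\SKKT$ cannot have both the Aubin property and a finite-valued localization. If $g$ is twice epi-differentiable around $(\yb,\yba)$, the Aubin property fails.
\end{enumerate}
We have not decided whether twice epi-differentiability can be omitted from the last statement.

\begin{thebibliography}{99}
\bibitem{BR24} M. Benko and R. T. Rockafellar, Primal--dual stability in local optimality, \emph{J. Optim. Theory Appl.} 203 (2024), 1325--1354.
\bibitem{CEH07} D. Cohen-Steiner, H. Edelsbrunner and J. Harer, Stability of persistence diagrams, \emph{Discrete Comput. Geom.} 37 (2007), 103--120.
\bibitem{DR96} A. L. Dontchev and R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, \emph{SIAM J. Optim.} 6 (1996), 1087--1105.
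\bibitem{DMN14} D. Drusvyatskiy, B. S. Mordukhovich and T. T. A. Nghia, Second-order growth, tilt stability, and metric regularity of the subdifferential, \emph{J. Convex Anal.} 21 (2014), 1165--1192.
\bibitem{FG95} I. Fonseca and W. Gangbo, \emph{Degree Theory in Analysis and Applications}, Oxford University Press, 1995.
\bibitem{GO22} H. Gfrerer and J. V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, \emph{J. Math. Anal. Appl.} 508 (2022), 125895.
\bibitem{GO26} H. Gfrerer and J. V. Outrata, Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles, arXiv:2602.05684, 2026.
\bibitem{GT25} A. Guerra and R. Tione, Constancy of the index for gradient mappings, arXiv:2506.03906, 2025.
\bibitem{Ko80} M. Kojima, Strongly stable stationary solutions in nonlinear programs, in \emph{Analysis and Computation of Fixed Points}, Academic Press, 1980, 93--138.
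\bibitem{MS25} J. Ma and D. Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194, 2025.
\bibitem{MV88} O. Martio and J. V\"ais\"al\"a, Elliptic equations and maps of bounded length distortion, \emph{Math. Ann.} 282 (1988), 423--443.
\bibitem{Mi63} J. Milnor, \emph{Morse Theory}, Princeton University Press, 1963.
\bibitem{OM26} W. Ouyang and A. Milzarek, From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials, arXiv:2611.17164, 2026.
\bibitem{Ri93} S. Rickman, \emph{Quasiregular Mappings}, Springer, 1993.
\bibitem{Ro92} S. M. Robinson, Normal maps induced by linear transformations, \emph{Math. Oper. Res.} 17 (1992), 691--714.
\bibitem{Ro23} R. T. Rockafellar, Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality, \emph{Math. Program.} 198 (2023), 159--194.
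\bibitem{RW98} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Sv92} V. \v Sver\'ak, New examples of quasiconvex functions, \emph{Arch. Rational Mech. Anal.} 119 (1992), 293--300.
\bibitem{Va66} J. V\"ais\"al\"a, Discrete open mappings on manifolds, \emph{Ann. Acad. Sci. Fenn. Ser. A I} 392 (1966), 1--10.
\end{thebibliography}

\end{document}
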